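# Rényi Projections and the Inference Complexity of Probabilistic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic control projects a desired trajectory density onto the feasible closed-loop densities. Among the Rényi projections, the one of order $\alpha=1$ is obtained from a single Bayesian smoothing pass. We ask how many passes the others require. For $\alpha>0$ put $r=1-\min\{\alpha,1/\alpha\}$. We show that $k$ passes determine the value function within a factor $1/(1-r^k)$, whatever the horizon and the state and control spaces. Our main result is that this factor is exactly optimal among all methods that access the dynamics through $k$ rounds of smoothing. For $\alpha\le0$, and for stochastic optimal control, the worst case requires one round for every stage. The same construction shows that the expectation-maximisation iteration for risk-seeking control is optimal to leading order. The threshold at $\alpha=0$ persists for explicitly given finite models: the Rényi projection is computable in polylogarithmic parallel time for every fixed $\alpha>0$, and is P-hard otherwise.

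## 1. Introduction

Probabilistic control replaces the minimisation of expected cost by the matching of densities [1]. Control as inference aims to hand the resulting computation to an inference algorithm [3,4]. Lefebvre [2] connected the two through a family of Rényi projections, with the information projection at $\alpha=0$ and the moment projection at $\alpha=1$. Each member is solved by a backward recursion. At $\alpha=1$ the recursion is linear in the exponentiated value, so its solution is a smoothing message and also a path integral. Later work interprets the order as a risk attitude [5] and traces the linearity to the equality of two entropic weights [6].

This identifies the problem that *one* inference call solves. It leaves open what several calls can do. One call per stage always suffices, since a call can perform a Bellman backup. The question is whether calls that span the whole horizon can do better.

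Two other lines of work bear on this question. In approximate inference, Minka [7] minimises an $\alpha$-divergence by repeated moment projection, and Daudel et al. [8] prove descent for such schemes. Guilmeau et al. [9] recognise them as Bregman gradient methods and obtain geometric rates when $\alpha=1$ or when the target lies in the approximating family. A desired closed-loop density is in general not feasible. Dragomir et al. [11] show that the $O(1/k)$ rate of Bregman gradient methods cannot be improved in general. Their bound concerns span-restricted methods and a specially constructed geometry, so it does not cover control problems with the relative entropy.

In parallel computation, smoothing and deterministic dynamic programming can be parallelised over time [13,14], whereas general Markov decision processes are P-hard [12]. Särkkä and García-Fernández [13] note that their method is hard to extend to stochastic control, and treat the linear-quadratic case.

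This article makes three contributions.

1. We majorise every Rényi projection of positive order by a moment projection. The resulting iteration has a relative error bound that depends only on $\alpha$ and the number of passes.
2. We prove that no method based on smoothing has a better worst-case bound, even if it solves arbitrarily many smoothing problems per round. This is the main result. It also gives lower bounds for conventional optimal control.
3. We show that the sign of $\alpha$ separates efficient parallel computation from P-hardness.

To our knowledge, neither the lower bounds nor the parallel algorithm for general positive order have appeared before.

## 2. Background

### 2.1. Notation

We write $\xi_t=(x_t,u_t)$ for $t<T$ and $\xi_T=x_T$. For stage terms $h_s$, the symbol $\overline h_t$ denotes their sum over $s\ge t$. The entropic mean is
$$
R^\lambda_\mu[f]=-\tfrac1\lambda\log\mathbb E_\mu[e^{-\lambda f}],\qquad R^0_\mu[f]=\mathbb E_\mu[f].
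$$
For $\alpha>0$ we put
$$
\theta=\min\{\alpha,1\},\qquad \Theta=\max\{\alpha,1\},\qquad r=1-\theta/\Theta .
$$

### 2.2. Model and decision criteria

A model is a controlled Markov chain on standard Borel spaces $\mathcal X,\mathcal U$, with horizon $T$, initial law $\iota$, transitions $\tau_t$ and prior policy $\rho_t$. The costs $c_t(\xi_t)$ are measurable, bounded and nonnegative. A policy $\pi$ induces a trajectory law $p_\pi$, and the desired law is $p^*\propto p_\rho e^{-\overline c_0}$.

The Rényi projection minimises
$$
\mathbb D_\alpha[p^*\|p_\pi]=\frac1{\alpha(\alpha-1)}\log\int (p^*)^\alpha p_\pi^{1-\alpha}
$$
over policies, with limits taken at $\alpha=0,1$. By [2, Proposition 2], its solution is $\pi_t^*=\rho_te^{V_t^*-Q_t^*}$, where
$$
V_T^*=c_T,\qquad Q_t^*=c_t+R^\alpha_{\tau_t}[V^*_{t+1}],\qquad V_t^*=R^1_{\rho_t}[Q_t^*]. \tag{1}
$$
We study (1) for all real $\alpha$. Positive orders are risk seeking and negative orders are risk averse.

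For finite $\mathcal U$ we also consider conventional optimal control,
$$
J_T=c_T,\qquad J_t=\min_u\big\{c_t+R^\sigma_{\tau_t}[J_{t+1}]\big\}. \tag{2}
$$
The case $\sigma=0$ is stochastic optimal control (SOC). The case $\sigma=1$ is the risk-sensitive problem (RSOC) of [2].

### 2.3. Smoothing as a computational primitive

A *query* is a sequence of bounded measurable weights $w_t(\xi_t)\ge0$, which play the role of emission probabilities. Its *answer* consists of all backward and forward messages,
$$
\beta_t(\xi_t)=\mathbb E_{p_\rho}\Big[\prod_{s>t}w_s\,\Big|\,\xi_t\Big],\qquad
\phi_t(dx)=\mathbb E_{p_\rho}\Big[\prod_{s<t}w_s;\ x_t\in dx\Big].
$$
These are returned exactly, at every time, state and control. The smoothing marginal of $\xi_t$ is proportional to $\phi_t\rho_tw_t\beta_t$.

A *$k$-round method* knows everything about the model except $\tau$. In each round it submits any finite number of queries, chosen using all earlier answers. Its own computation is unrestricted. Methods are deterministic until Section 4.4. Joint marginals of $(\xi_t,x_{t+1})$ are not returned, since for $w\equiv1$ they would disclose the transition model.

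This class is broad. A change of prior policy with bounded density is absorbed into $w$. The expected cost-to-go of such a policy takes one round, with one query per stage cost. For finite $\mathcal U$ and uniform $\rho$, the class therefore contains policy iteration and natural policy gradient, as well as expectation-maximisation with any form of momentum or annealing.

A method has *factor* $\gamma$ if its output satisfies $V_0^*\le\widehat V\le\gamma V_0^*$ at every state of every model.

## 3. Majorising the Rényi projection

For a bounded cost $g$ of either sign, the moment projection is given by
$$
W_T=g_T,\qquad H_t=R^1_{\tau_t}[W_{t+1}],\qquad W_t=R^1_{\rho_t}[g_t+H_t]. \tag{3}
$$
Its policy is $\rho_te^{a_t}$, where $a_t=W_t-g_t-H_t$. We set $a_T=0$. One query gives all these functions, because $H_t=-\log\beta_t$ for $w=e^{-g}$.

For $\alpha>0$, recursion (1) minimises expected cost plus two relative entropies: one on the policy, with weight $1$, and one on a fictitious transition model, with weight $1/\alpha$ [6]. A moment projection solves this problem when the weights agree. We make them agree by adding, on the side with the smaller weight, a relative entropy to the previous iterate. This majorises the objective.

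Explicitly, let $W^k,H^k,a^k$ be the functions (3) for the cost $g^k$. Start from $g^0=0$, so that $W^0=a^0=0$, and put
$$
\begin{aligned}
0<\alpha\le1:&\quad g^k=\alpha c-r\,a^{k-1}, & V^k&=W^k/\alpha,\\
\alpha>1:&\quad g^k=c+r\,(g^{k-1}+a^{k-1}), & V^k&=W^k-rW^{k-1}.
\end{aligned} \tag{4}
$$
Write $\pi^k=\rho e^{a^k}$. The first line takes the moment projection of $(p^*)^\alpha p_{\pi^{k-1}}^{1-\alpha}$, which is Minka's iteration [7]. The second line anchors the fictitious transitions instead of the policy.

**Proposition 1.** *Let $\alpha>0$. For $k\ge1$ the functions $V^k$ are nonincreasing in $k$, and at every time and state*
$$
(1-r^k)V_t^k\le V_t^*\le V_t^k. \tag{5}
$$
*Suppose in addition that the priors (if $\alpha\le1$) or the transitions (if $\alpha>1$) are discrete, with all positive probabilities at least $e^{-L}$. Then*
$$
V_t^k-V_t^*\le TL\,\frac{r^k}{1-r^k}. \tag{6}
$$

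For the proof see Appendix A. It adapts the telescoping argument for relatively smooth and relatively strongly convex problems [10].

**Remark 1.** The policies inherit these guarantees. For $0<\alpha<1$ define
$$
V^\pi(x)=-\tfrac1\alpha\log\mathbb E_{p_\rho}\Big[e^{-\alpha\overline c_0}\prod_{t<T}(\pi_t/\rho_t)^{1-\alpha}\,\Big|\,x_0=x\Big].
$$
For the initial state $x$, this is $(1-\alpha)\mathbb D_\alpha[p^*\|p_\pi]$ plus a constant, and its minimum is $V_0^*(x)$. By (4), $V^{\pi^k}=V_0^{k+1}$. Hence
$$
V^{\pi^k}\le V_0^*/(1-r^{k+1}). \tag{7}
$$
For $\alpha>1$, Appendix A shows that $|\log(\pi_t^k/\pi_t^*)|\le\frac{r^k}{1-r^k}\sup\overline c_0$.

## 4. Limits of control by inference

Fix an integer $d\ge2$. Consider models with horizon $T$, $\mathcal X=[0,1]$, $|\mathcal U|=d$, and uniform $\iota$ and $\rho$.

We call a pair of numbers $(A,B)$ *hidden from $k$ rounds* if, for every $k$-round method, there are two such models with the following properties:

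- they differ only in $\tau$;
- they give the method identical answers;
- at every initial state, one has value $A$ and the other has value $B$.

If $A<B$, no $k$-round method can then guarantee a factor below $B/A$, or an absolute error below $(B-A)/2$.

### 4.1. Skill and luck

The construction uses two games of $n$ steps. In a game of *skill*, the agent wins by choosing the correct control at every step. In a game of *luck*, each step succeeds with probability $1/d$, whatever the control. Under the prior both games are won with probability $p=d^{-n}$.

Suppose winning leads to value $A$ and losing to value $B$. Let $F_\lambda(p;A,B)$ be the entropic mean of order $\lambda$ of a variable equal to $A$ with probability $p$ and to $B$ otherwise. The games have the following values.

| Criterion | Skill | Luck |
|---|---|---|
| Rényi projection (1) | $F_1(p;A,B)$ | $F_\alpha(p;A,B)$ |
| Optimal control (2) | $\min\{A,B\}$ | $F_\sigma(p;A,B)$ |

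We chain these games so that the prize of each is the type of the next. Given $C>0$ and positive integers $n_1,\dots,n_k$, put $(A_0,B_0)=(0,C)$. Let $(A_j,B_j)$ be the values of skill and luck for $p_j=d^{-n_j}$ and prizes $(A_{j-1},B_{j-1})$. For the Rényi projection with $\alpha>1$, take luck first and skill second.

**Lemma 1.** *If $n_1+\dots+n_k=T-1$, then $(A_k,B_k)$ is hidden from $k$ rounds.*

For the proof see Appendix B. It is a resisting-oracle argument in the sense of [15]. A query that does not know the correct controls of a game assigns the same average message to skill and to luck. No information about the preceding game then passes through, so each round uncovers only one more game.

### 4.2. Positive orders

Choosing the lengths $n_j$ in geometric progression matches Proposition 1 exactly.

**Proposition 2.** *Let $\alpha>0$, $\alpha\ne1$ and $k\ge1$.*

1. *The smallest factor of any $k$-round method is $1/(1-r^k)$. The lower bound holds already with two controls.*
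2. *Let $\alpha<1$ and $T\ge k+2$. Over models with horizon $T$, $d$ controls and uniform prior, the smallest worst-case absolute error of a $k$-round method is*
$$
\frac{T\log d}{2}\,\frac{r^k}{1-r^k}-O(k),
$$
*where the implied constant depends only on $\alpha$ and $d$.*
3. *Let $\alpha<1$. If a $k$-round method always returns a policy with $V^\pi\le\gamma V_0^*$, then $\gamma\ge1/(1-r^{k+1})$. Thus (7) is also optimal.*

For the proof see Appendix C.

By part 2, for $0<\alpha<1$ any fixed absolute accuracy takes $(1+o(1))\log T/\log(1/r)$ rounds as $T\to\infty$. By part 1, the number of rounds for a fixed relative accuracy grows in proportion to $\max\{\alpha,1/\alpha\}$. The square-root improvement familiar from momentum methods is impossible.

**Example 1.** For $\alpha=1/2$ or $\alpha=2$, ten smoothing passes locate every value within a factor $1024/1023$, at any horizon. No ten-round method guarantees a smaller factor.

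### 4.3. The information projection and optimal control

**Proposition 3.** *Let $1\le k\le T-1$ and $n=\lfloor(T-1)/k\rfloor$.*

1. *For $\alpha\le0$, $T$ rounds compute $V^*$ exactly. No method with $T-1$ rounds has a finite factor on models of horizon $T$, even for $d=2$.*
2. *For SOC with total cost in $[0,1]$, a pair $(0,B)$ with $B\ge1-kd^{-n}$ is hidden from $k$ rounds.*
3. *For RSOC, a pair $(0,B)$ with $B\ge n\log d-\log(k+1)$ is hidden from $k$ rounds. Conversely, $k$ steps of the iterated moment projection of [2], started at the uniform policy, give $J_0\le W_0^k\le J_0+(T\log d)/k$.*

For the proof see Appendix C. The upper bound in part 3 is the usual estimate for proximal methods [16], included for comparison.

Take $k=T-1$ and $d\ge T/\varepsilon$ in part 2. Then $T-1$ rounds cannot distinguish optimal cost $0$ from optimal cost at least $1-\varepsilon$. In the worst case for SOC, a round of smoothing is therefore worth one Bellman backup. With two controls, order $T/\log T$ rounds are still necessary.

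Part 3 shows that the fixed point iteration of [2] brackets the RSOC value optimally, including the leading constant, whenever $T/(k\log(k+1))\to\infty$.

### 4.4. Finite spaces and randomised methods

**Proposition 4.** *Lemma 1 has the following two variants.*

1. *Suppose the method makes at most $q$ queries per round and receives only backward messages, as in (4). Then $[0,1]$ can be replaced by a set of $(d+2)(qd+1)^k$ states.*
2. *Suppose the method is randomised and the messages may be wrong by a factor in $[e^{-\delta},e^\delta]$, for some $\delta>0$. For every $\eta>0$, the two models and admissible answers can be chosen so that the answers coincide with probability at least $1-\eta$.*

For the proof see Appendix D. For fixed $q$ and $d$, part 1 shows that the logarithmic lower bound of Section 4.2 already holds with polynomially many states in $T$.

## 5. Parallel algorithms

We now drop the restriction on access to $\tau$. The input is a finite model whose rational probabilities and costs are listed in binary for every stage, with total length $N$. Recall that NC denotes computation in polylogarithmic parallel time with polynomially many processors.

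**Proposition 5.** *Fix a rational $\alpha$, and consider computing all values $V_t^*(x)$ to absolute error $1/N$. This problem is in NC if $\alpha>0$. It is P-hard under logarithmic-space reductions if $\alpha\le0$.*

For the proof see Appendix E. The algorithm runs $O(\log N)$ steps of (4), each by the parallel matrix products used for hidden Markov models [14]. The hardness proof adapts [12].

The policy follows from one more backup, performed at all stages simultaneously. Thus, unless $\mathrm P=\mathrm{NC}$, the Rényi projections that admit polylogarithmic parallel time are exactly the risk-seeking ones.

## 6. Conclusion

The distance of a Rényi projection from inference is measured by $r=1-\min\{\alpha,1/\alpha\}$. After $k$ rounds of smoothing, the best possible guarantee is the factor $1/(1-r^k)$, and a simple majorisation attains it. At the information projection this guarantee disappears, and the number of rounds needed jumps to the full horizon.

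These are worst-case statements, and the upper bounds assume accurate messages. Structured models may need fewer rounds. The cost of estimating the messages by sampling is a separate question.

## Appendix A. Proof of Proposition 1

For $t<T$ define
$$
b_t^k=H_t^k-W_{t+1}^k,\qquad a_t^*=V_t^*-Q_t^*,\qquad b_t^*=\alpha(Q_t^*-c_t-V_{t+1}^*).
$$
For each index $i\in\{*,0,1,\dots\}$, both $\rho_te^{a_t^i}$ and $\tau_te^{b_t^i}$ are probability kernels. Fix $t$ and $x_t$, and let $\mathbb E^i$ denote expectation under the chain that these kernels generate from there. All functions involved are bounded.

Along every trajectory, telescoping gives
$$
\overline g_t^k+\overline a_t^k+\overline b_t^k=W_t^k(x_t),\qquad
\overline c_t+\overline a_t^*+\overline b_t^*/\alpha=V_t^*(x_t). \tag{A.1}
$$
Put $(Y^i,Z^i)=(\overline a_t^i,\overline b_t^i)$ if $\alpha\le1$, and $(Y^i,Z^i)=(\overline b_t^i,\overline a_t^i)$ otherwise. Then $Y^0=Z^0=0$. For all indices $i,j$,
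$$
\mathbb E^i[Y^i-Y^j]\ge0,\qquad \mathbb E^i[Z^i-Z^j]\ge0, \tag{A.2}
$$
because each side is a sum of expected conditional relative entropies.

Substitute (4) into (A.1). For $\alpha>1$, also use $\overline g_t^{k-1}+\overline a_t^{k-1}=W_t^{k-1}-\overline b_t^{k-1}$. Suppressing $t$ and $x_t$ in the values, we obtain in both cases
$$
\theta V^k=\theta\overline c_t+Y^k+Z^k-rY^{k-1},\qquad
\theta V^*=\theta\overline c_t+(1-r)Y^*+Z^*. \tag{A.3}
$$
It follows that
$$
\begin{aligned}
\theta(V^k-V^{k+1})&=(Y^k-Y^{k+1})+(Z^k-Z^{k+1})+r(Y^k-Y^{k-1}),\\
\theta(V^k-V^*)&=(1-r)(Y^k-Y^*)+(Z^k-Z^*)+r(Y^k-Y^{k-1}).
\end{aligned} \tag{A.4}
$$
The left sides are constants. Applying $\mathbb E^k$ and (A.2) gives $V^k\ge V^{k+1}$ and $V^k\ge V^*$.

Next put $D_j=\mathbb E^*[Y^*-Y^j]\ge0$. Subtracting the identities (A.3) at step $j$ and applying $\mathbb E^*$ gives
$$
\theta(V^j-V^*)\le rD_{j-1}-D_j.
$$
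Multiply by $r^{k-j}$ and sum over $1\le j\le k$. Since $V^j\ge V^k$ and $\theta/(1-r)=\Theta$,
$$
V^k-V^*\le\frac{r^k}{1-r^k}\,\frac{D_0}{\Theta}. \tag{A.5}
$$

Apply $\mathbb E^*$ to the second identity in (A.3). Since $c\ge0$ and $\mathbb E^*Z^*\ge0$, we get $D_0/\Theta\le V^*$, which proves (5). Under the discreteness assumption, each of the at most $T$ terms of $Y^*$ is almost surely at most $L$. Thus $D_0\le TL$, which proves (6).

Finally let $\alpha>1$ and $Q_t^k=V_t^k-a_t^k$. Condition on $\xi_t$ and remove the term $a_t^i$ from $Z^i$. Then (A.2) and (A.3) hold with $Q$ in place of $V$, and so does (5). Both $V_t^k-V_t^*$ and $Q_t^k-Q_t^*$ therefore lie in $[0,\frac{r^k}{1-r^k}\sup\overline c_0]$. Their difference is $a_t^k-a_t^*$, which proves the last claim of Remark 1. ∎

## Appendix B. Proof of Lemma 1

**The chain of labels.** Put $t_0=T$ and $t_j=t_{j-1}-n_j$, so that $t_k=1$. For $1\le j\le k$, block $j$ consists of the times $t_j\le t<t_{j-1}$. Block $0$ is $\{T\}$ and block $k+1$ is $\{0\}$.

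At times $0$ and $T$ the labels are $+$ and $-$. Within blocks $1,\dots,k$ they are the skill labels $v\in\mathcal U$, a label *luck*, and, except at the first time of a block, a label *out*.

Let $\nu_0^\pm$ be the point masses at $\pm$. For $j\ge1$, let $\nu_j^+$ be uniform on the skill labels and let $\nu_j^-$ be the point mass at *luck*. Interchange these two laws for the Rényi projection with $\alpha>1$.

The label at time $0$ is uniform. From $\pm$, the next label has law $\nu_k^\pm$ under every control. Within block $j$, a step from label $v$ succeeds exactly when $u=v$. A step from *luck* succeeds with probability $1/d$, and a step from *out* fails. The next label is chosen as follows.

- Before the last step of the block, failure leads to *out*. Success leads from a skill label to a fresh uniform skill label, and from *luck* to *luck*.
- At the last step, success leads to $\nu_{j-1}^+$ and failure to $\nu_{j-1}^-$.

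Denote the transition matrices by $P_t^u$. Under a fixed sequence of controls, every step before the first failure in a block succeeds with probability $1/d$. This gives two properties.

**(P1)** The law $m_t$ of the label does not depend on the fixed control sequence. Hence $m_tP_t^u=m_{t+1}$ for every $u$. Every label has positive mass.

**(P2)** From either $\nu_j^+$ or $\nu_j^-$ at time $t_j$, and under any fixed control sequence, the law at time $t_{j-1}$ is $p_j\nu_{j-1}^++(1-p_j)\nu_{j-1}^-$.

**The model.** A *labelling* at time $t$ consists of a measurable map $\ell_t$ from $\mathcal X$ to the labels, and probability measures $\mu_{t,l}$ concentrated on $\{\ell_t=l\}$. On $[0,1]$ we require $\iota(\ell_t=l)=m_t(l)$ and take $\mu_{t,l}=\iota(\cdot\mid\ell_t=l)$. Define
$$
\tau_t(\cdot\mid x,u)=\sum_{l'}P_t^u(\ell_t(x),l')\,\mu_{t+1,l'}.
$$
The running costs are zero and $c_T=C\,\mathbf 1\{\ell_T=-\}$. We fix $\ell_T$ in advance, so the costs are fixed before any query.

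By backward induction, the value depends on the state only through its label, and all skill labels at a given time have the same value. In block $j$, the label *out* has value $B_{j-1}$. With $i$ steps of the block remaining, induction on $i$ in (1) or (2) shows that skill and luck have the values in the table of Section 4.1, with $p=d^{-i}$ and prizes $(A_{j-1},B_{j-1})$. Thus the initial value is $A_k$ on $\{\ell_0=+\}$ and $B_k$ on $\{\ell_0=-\}$, for every choice of labellings.

**The messages.** For a query $w$ put
$$
y_s(l,u)=\int w_s(x,u)\,\mu_{s,l}(dx),\qquad
K_s(l,l')=\frac1d\sum_u y_s(l,u)P_s^u(l,l'),
$$
and $y_T(l)=\int w_T\,d\mu_{T,l}$. Given its label, a state is independent of the past. Therefore
$$
\begin{aligned}
\beta_t(x,u)&=\big(P_t^uK_{t+1}\cdots K_{T-1}y_T\big)(\ell_t(x)),\\
\phi_t&=\sum_l\big(m_0K_0\cdots K_{t-1}\big)(l)\,\mu_{t,l}.
\end{aligned} \tag{B.1}
$$

Let $\widehat w_s(u)=\int w_s(x,u)\,\iota(dx)$. For $1\le i\le k$, define the *level-$i$ answer* by replacing $y_s(l,u)$ with $\widehat w_s(u)$ in (B.1) for all $s<t_{i-1}$, that is, throughout blocks $i,\dots,k+1$.

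*Claim.* The level-$i$ answer does not depend on the labellings of blocks $i+1,\dots,k+1$.

For messages at times $t\ge t_i$ this is immediate from (B.1). To treat earlier times, put $\omega_s=d^{-1}\sum_u\widehat w_s(u)$. For $s<t_{i-1}$ the modified matrices are $K_s=d^{-1}\sum_u\widehat w_s(u)P_s^u$. By (P1) they satisfy
$$
K_s\mathbf 1=\omega_s\mathbf 1,\qquad m_sK_s=\omega_sm_{s+1}.
$$
Hence $\phi_t=\omega_0\cdots\omega_{t-1}\,\iota$ for $t<t_i$.

Now let $h=K_{t_i}\cdots K_{T-1}y_T$. Expand the factors belonging to block $i$ as a linear combination over fixed control sequences. Property (P2) gives $\nu_i^+h=\nu_i^-h$. Call this number $\chi$. Every row of $P^u_{t_i-1}$ is a mixture of $\nu_i^+$ and $\nu_i^-$, so $P^u_{t_i-1}h=\chi\mathbf 1$. Consequently
$$
\beta_t\equiv\chi\,\omega_{t+1}\cdots\omega_{t_i-1}\qquad(t<t_i).
$$
This proves the claim.

**Answering the queries.** We use Lyapunov's theorem in its partition form [17]. Given finitely many integrable functions $f$ on $[0,1]$ and a finite probability vector $m$, there is a measurable partition $(E_l)$ with $\int_{E_l}f\,d\iota=m(l)\int f\,d\iota$ for all $f$ and $l$.

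When the queries of round $i$ arrive, apply this theorem at each time $s$ of block $i$. Use the vector $m_s$, the constant function $1$, and all functions $w_s(\cdot,u)$ submitted in rounds $1,\dots,i$. The resulting labellings satisfy
$$
y_s(l,u)=\widehat w_s(u) \tag{B.2}
$$
for all these queries. Return the level-$i$ answers, which are determined by the claim. After round $k$, label block $k+1$ in the same way, using all queries.

In the completed model, each query of round $i$ satisfies (B.2) throughout blocks $i,\dots,k+1$. Its level-$i$ answer was therefore its true answer.

Finally, interchange $+$ and $-$ at time $0$. Both sets have measure $1/2$, and (B.2) is preserved. This gives a second model with the same answers, in which $A_k$ and $B_k$ are interchanged at every initial state. ∎

## Appendix C. Proof of Propositions 2 and 3

**Proposition 2.** Let $T\ge k+2$, and put
$$
C=\frac{(T-k-1)\log d}{\Theta(1-r^k)},\qquad
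n_j^\circ=\frac{\theta r^{j-1}C}{\log d}.
$$
Then $\sum_jn_j^\circ=T-k-1$. Choose integers $n_j\ge n_j^\circ$ with sum $T-1$. They are positive, and $\sum_j(n_j-n_j^\circ)=k$. For either sign of $\alpha-1$,
$$
A_j=F_\Theta(p_j;A_{j-1},B_{j-1}),\qquad B_j=F_\theta(p_j;A_{j-1},B_{j-1}).
$$

For $\lambda>0$ and $0<p\le1/2$, the sum $pe^{-\lambda A}+(1-p)e^{-\lambda B}$ is within a factor $2$ of $\max\{pe^{-\lambda A},e^{-\lambda B}\}$. Therefore
$$
\Big|F_\lambda(p;A,B)-\min\Big\{A+\tfrac1\lambda\log\tfrac1p,\ B\Big\}\Big|\le\frac{\log2}{\lambda}.
$$
Evaluate this minimum at $A=(1-r^{j-1})C$, $B=C$ and $\log(1/p)=\theta r^{j-1}C$. It equals $(1-r^j)C$ for $\lambda=\Theta$, and $C$ for $\lambda=\theta$.

Put $\Delta_j=\max\{|A_j-(1-r^j)C|,\ |B_j-C|\}$. Then $\Delta_0=0$ and
$$
\Delta_j\le\Delta_{j-1}+\frac{(n_j-n_j^\circ)\log d+\log2}{\theta}.
$$
Summing gives
$$
\Delta_k\le k\log(2d)/\theta. \tag{C.1}
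$$

For fixed $k$ and $T\to\infty$, (C.1) yields $B_k/A_k\to1/(1-r^k)$. Lemma 1 and (5) prove part 1.

If $\alpha<1$, then $\Theta=1$, and (C.1) gives
$$
B_k-A_k\ge(T-k-1)\log d\,\frac{r^k}{1-r^k}-\frac{2k\log(2d)}{\alpha}.
$$
Since $r^k/(1-r^k)\le1/\alpha$, this proves the lower bound in part 2. For the upper bound, return the midpoint of the interval given by (5) and (6), with $L=\log d$.

For part 3, restrict to finite $\mathcal U$ and uniform prior. One further query evaluates $V^\pi$, and $V^\pi\ge V_0^*$. This gives a $(k+1)$-round method with factor $\gamma$ on these models, to which the lower bound of part 1 applies. ∎

**Proposition 3, part 1.** Take $w_{t+1}=e^{-\alpha V^*_{t+1}}$, or $w_{t+1}=V^*_{t+1}$ if $\alpha=0$, and set all other weights to $1$. The message $\beta_t$ gives one step of (1). Hence $T$ rounds suffice.

For the lower bound take $d=2$, $k=T-1$ and $n_j=1$. Then $A_j\le A_{j-1}+\log2$. Since $\alpha\le0$, Jensen's inequality gives $B_j\ge(A_{j-1}+B_{j-1})/2\ge B_{j-1}/2$. Thus $A_k\le k\log2$ and $B_k\ge2^{-k}C$. Let $C\to\infty$ in Lemma 1.

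**Parts 2 and 3.** Choose $n_j\ge n$ with sum $T-1$. Under (2) every $A_j$ is zero. For SOC, take $C=1$. Then
$$
B_k=\prod_j(1-p_j)\ge1-kd^{-n}.
$$
For RSOC, take $C=n\log d$. Then $e^{-B_j}\le d^{-n}+e^{-B_{j-1}}$, so $e^{-B_k}\le(k+1)d^{-n}$. Lemma 1 gives both lower bounds.

In the notation (3), the iteration of [2] is $g^k=c-a^{k-1}$. By (A.1),
$$
W_0^k=\overline c_0+\overline a_0^k-\overline a_0^{k-1}+\overline b_0^k .
$$
The first line of (A.4), with $r=\theta=1$, shows that $W_0^k$ is nonincreasing for $k\ge1$.

Put $b_t^\circ=R^1_{\tau_t}[J_{t+1}]-J_{t+1}$. By (2), $\overline c_0+\overline b_0^\circ\ge J_0$ on every trajectory, with equality under optimal controls. Applying $\mathbb E^k$ and nonnegativity of relative entropy gives $W_0^k\ge J_0$.

Let $\mathbb E^\circ$ use optimal controls and the transitions $\tau_te^{b_t^\circ}$. In the same way,
$$
W_0^j-J_0\le\mathbb E^\circ[\overline a_0^j-\overline a_0^{j-1}].
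$$
Summing over $j\le k$ gives $k(W_0^k-J_0)\le\mathbb E^\circ[\overline a_0^k]\le T\log d$. ∎

## Appendix D. Proof of Proposition 4

**Part 1.** The backward part of the claim in Appendix B holds for any label-independent numbers $\widehat w_s(u)$. We choose these numbers adaptively.

Fix a terminal labelling. At each time not yet labelled, maintain a list of probability measures with disjoint supports, all of which give the same integral to each weight submitted so far. Initially the list consists of all point masses.

Tverberg's theorem [18] states that any collection of at least $(m-1)(D+1)+1$ points in $\mathbb R^D$ can be split into $m$ groups whose convex hulls share a point. When a round arrives, map each listed measure to the vector of its integrals of the new weights, which lies in $\mathbb R^{qd}$. A list of length $m(qd+1)$ then splits into $m$ groups, each containing a mixture with one common vector of integrals. Use this vector as $\widehat w_s$, and replace the list by the $m$ mixtures. Their supports remain disjoint, and all earlier integrals are preserved.

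After at most $k$ rounds, at least $d+2$ measures remain. In round $i$, assign distinct listed measures to the labels at each time of block $i$. Label their supports accordingly and the remaining states arbitrarily. Return the backward part of the level-$i$ answers. Treat block $k+1$ likewise after round $k$. Equation (B.2) holds as before, and the rest of the proof is unchanged.

**Part 2.** We assume that queries are jointly measurable in their arguments and the random seed. Let $\psi_s$ be a label-valued step function on $[0,1)$ with law $m_s$, and take $\ell_s(x)=\psi_s(Kx\bmod1)$ for an integer $K$.

Fejér's lemma states that $\int_0^1f(x)h(Kx)\,dx\to\int_0^1f\int_0^1h$ for integrable $f$ and bounded $1$-periodic $h$. Hence $y_s(l,u)\to\widehat w_s(u)$ as $K\to\infty$, for each fixed query. If $\widehat w_s(u)=0$, then $y_s(l,u)=0$ for every $K$.

Simulate the method with level-$i$ answers in round $i$, and choose the blocks in the order $1,\dots,k+1$. Once the blocks below $i$ are fixed, the queries through round $\min\{i,k\}$ are determined by the seed. They are finite in number for each seed. We can therefore choose $K$ for block $i$, independently of the seed, so that
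$$
e^{-\delta/T}\,\widehat w_s(u)\le y_s(l,u)\le e^{\delta/T}\,\widehat w_s(u)
$$
holds throughout that block for all these queries, except with probability $\eta/(k+1)$.

With probability at least $1-\eta$, all the inequalities hold. The expressions (B.1) are sums of nonnegative products with at most one factor $y_s$ per time. On this event, every simulated answer is thus within a factor $e^{\pm\delta}$ of the true answer. This remains so after interchanging the labels at time $0$. In each model, return the simulated answer when it is admissible, and the true answer otherwise. ∎

## Appendix E. Proof of Proposition 5

**Positive orders.** We have $T\le N$, and (6) holds with $L=N$. Hence $k=O(\log N)$ exact steps of (4) give error at most $1/(2N)$.

For one step define
$$
G_t(x,x')=\sum_u\rho_t(u\mid x)\,e^{-g_t(x,u)}\,\tau_t(x'\mid x,u).
$$
Then $e^{-W_t}=G_t\cdots G_{T-1}e^{-g_T}$. Compute all these products in parallel by balanced trees of depth $O(\log T)$. Afterwards compute all $H_t$ and $a_t$ simultaneously.

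Store each entry by its negative logarithm, with a separate symbol for zero entries. The nonlinear operations are logarithms of input probabilities and expressions $-\log\sum_ie^{-z_i}$ with at most $N$ terms. To evaluate the latter to error $O(2^{-b})$, subtract $\min_iz_i$ and discard terms whose exponent then exceeds $b+\log N$. The remaining exponentials and the logarithms can be evaluated by truncated series, after rescaling logarithm arguments by powers of two. This is in NC, since iterated multiplication and division are [19].

The map $z\mapsto-\log\sum_ie^{-z_i}$ is $1$-Lipschitz in the maximum norm. Rounding errors therefore add over the nodes of a product tree, and one step introduces error $O(N2^{-b})$.

The exact map $g\mapsto(W,H)$ is $(T+1)$-Lipschitz and vanishes at $g=0$. Each step of (4) thus amplifies existing errors and magnitudes by at most a factor $O(N)$. Over $k$ steps the amplification is $2^{O(\log^2N)}$. It suffices to use $b=O(\log^2N)$ fractional bits and $O(N)$ integer bits. The whole computation has polylogarithmic depth and polynomial size.

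**Nonpositive orders.** Evaluation of a monotone Boolean circuit with fan-in two is P-complete [20]. Take its nodes as states, its number of nodes as $T$, and two controls with uniform prior. At an OR gate the control selects one of the two inputs. At an AND gate an input is selected uniformly at random. Input nodes are absorbing. The only cost is a terminal cost $C=2^T(T+3)$ at false input nodes.

For $\alpha\le0$, the transition mean in (1) lies between the expectation and the maximum. The mean over controls lies between the minimum and the minimum plus $\log2$. All values are nonnegative. Backward induction therefore gives, for every node at height at most $T-t$,
$$
V_t^*\le(T-t)\log2\ \text{ if it is true},\qquad
V_t^*\ge2^{-(T-t)}C\ \text{ if it is false}.
$$
At the output node, $V_0^*\le T\log2$ if the circuit is true, and $V_0^*\ge T+3$ if it is false. An estimate with error at most $1$ decides which. The model can be written down in logarithmic space. ∎
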